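# On the Failure Fraction in Compressed Sensing: The Exact Error Exponent of a Single Sampled Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressed sensing system uses one matrix. Its "average-case" performance is the fraction of sparse sign patterns on which $\ell_1$-minimization fails for that matrix. We determine the exponential decay rate of this fraction when sparsity, measurements and block length grow proportionally. The rate is an almost sure limit, given by a scalar variational formula. It is the same for Gaussian, Bernoulli and all other sub-Gaussian entries. Inverting it gives the number of measurements that is necessary and sufficient for a prescribed failure exponent. Stable recovery needs no more.

We also compare one matrix with the ensemble average of Donoho and Tanner. The two exponents agree on an interval below the weak threshold. Under high undersampling, this interval covers all but a vanishing part of the range between the strong and weak thresholds. Near the strong threshold, a sampled matrix is exponentially better than the average.

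## I. Introduction

"Worst-case" guarantees in compressed sensing (CS) ask an $m\times n$ matrix to recover every $k$-sparse signal. "Average-case" guarantees, such as those from the statistical restricted isometry property [2], allow a fraction $u$ of the supports and signs to be lost. The design question is then how many measurements a given $u$ requires.

Lim and Stojanovic [1] studied this question for one sampled matrix, using U-statistics. They found that roughly $\mathrm{const}\cdot k\log((n-k)/u)$ measurements suffice. Their simulations suggested that ensemble means predict recovery well, and that Gaussian and Bernoulli matrices behave alike. However, their kernels test only sufficient conditions for recovery, and their deviation bound does not vanish when $k$ is proportional to $n$.

The sharp results in the literature concern either ensemble averages or the location of the phase transition. Donoho and Tanner [3]–[5] bounded the *expected* failure fraction of Gaussian matrices, and Stojnic [6] computed its large deviation rate. The transition itself is well understood [7], and it is universal [8]–[10].

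These results do not determine $u$ for the matrix in hand. An exponentially small average can be dominated by rare matrices, as happens for random codes [11]. Universality of the transition says only that $u\to0$.

**Contributions**: Theorem 1 gives the almost sure limit of $-n^{-1}\log u$, for every sub-Gaussian entry distribution. Corollary 1 gives the exact measurement rate. It also gives stable recovery without the $\sqrt k$ loss of [1]. Theorem 2 identifies ranges in which the ensemble exponent is exact for one matrix, and a range in which it is not. To our knowledge, the existence of the limit was not known even for Gaussian matrices.

**Note**: Our formula is of Parisi type, and its proof uses spin glass methods. We take interpolation from Guerra [12], the cavity scheme from Aizenman, Sims and Starr [13], and the replacement of constraints one at a time from Franz and Leone [14]. We use Panchenko's ultrametricity and synchronization theorems [15], [16]. Their application to nonconvex models through an external field follows Mourrat [17]; see also [18]. Nested exponents also appear in Stojnic's lifted duality [19]. Our treatment of large coordinates follows Oymak and Tropp [9].

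All results are asymptotic. Outside the ranges of Theorem 2(i) and (ii), we do not evaluate the formula in closed form.

**Organization**: Section II collects background. Section III states the large deviation theorem, and Section IV compares it with the ensemble average. Section V concludes. The Appendix proves the three propositions behind Theorem 1.

**Notation**: Throughout, $m/n\to\delta\in(0,1)$ and $k/n\to\kappa\in(0,1)$, and $\rho=\kappa/\delta$. Integer parts are omitted. Unmarked norms are Euclidean or operator norms. The standard normal density and upper tail are $\varphi$ and $Q$. The letters $c,C$ denote positive constants independent of $n$.

## II. Preliminaries

### A. CS theory and the failure fraction

A *pattern* is a vector $x\in\{-1,0,1\}^n$. Its *weight* is the size of its support $S$. Put $I_0=[-1,1]$, $I_{\pm1}=\{\pm1\}$ and $I_x=\prod_jI_{x_j}$, and let
$$f_x(v)=\max_{w\in I_x}\langle w,v\rangle=\langle x,v\rangle+\|v_{S^c}\|_1 .$$
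The pattern $x$ *fails* for $\Phi$ if $f_x(v)\le0$ for some nonzero $v\in\ker\Phi$. This happens exactly when a signal $\alpha$ with signs $x$ is not the unique minimizer of $\|\tilde\alpha\|_1$ subject to $\Phi\tilde\alpha=\Phi\alpha$ [21].

Let $U_k(\Phi)$ be the fraction of weight-$k$ patterns that fail. It is nondecreasing in $k$, and it is either zero or at least $3^{-n}$. The number of weight-$k$ patterns is $e^{nH(\kappa)+o(n)}$, where
$$H(\kappa)=-\kappa\log(\kappa/2)-(1-\kappa)\log(1-\kappa).$$

A matrix is *admissible* if its entries are $a_{ij}/\sqrt n$, with the $a_{ij}$ IID from a fixed sub-Gaussian law of mean zero and variance one. The Gaussian case is denoted $G$.

**Theorem A, cf. [20], [21].** *There is $C_0$ such that, for large $n$, an admissible matrix is **regular** with probability at least $1-e^{-n/C_0}$. This means that its $m$ singular values lie in $[1/C_0,C_0]$, and that $\|v\|_1\ge\sqrt n\|v\|/C_0$ on its null space.*

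The next bound combines the conic Crofton and Steiner formulas.

**Theorem B, cf. [7], [22].** *Let $D$ be a polyhedral cone with polar $D^\circ$, let $g$ be standard normal, and let $0\le t<1$. A uniformly random subspace of codimension $m-1$ meets $D\setminus\{0\}$ with probability at most*
$$2(1-t)^{m/2}\,\mathbb E\exp\big(\tfrac t2\operatorname{dist}^2(g,D^\circ)\big).$$

### B. Iterated norms

A *scheme* consists of exponents $0<\zeta_1<\dots<\zeta_r$, one of which equals 1, and variances $t_1,\dots,t_r\ge0$, not all zero. Level $l$ carries a variable $Z_l\sim N(0,t_l)$. We put $Z=\sum_lZ_l$ and $\bar t=\sum_lt_l$. The level with exponent 1 also carries a symbol $X$, equal to $0$ with probability $1-\kappa$ and to each of $\pm1$ with probability $\kappa/2$. All these variables are independent.

For a function $F\ge0$ of these variables, define
$$F_r=F,\qquad F_{l-1}=(\mathbb E_lF_l^{\zeta_l})^{1/\zeta_l},\qquad\mathcal N(F)=F_0,$$
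where $\mathbb E_l$ integrates out level $l$. We use the same notation for vector variables. The functional $\mathcal N$ is monotone, and it is multiplicative over independent coordinates. Also, $\log\mathcal N(e^\psi)$ is convex in $\psi$ and is at least $\mathbb E\psi$.

The *tilted law* $\mathbb Q$ of $F=e^\psi$ has conditional density $(F_l/F_{l-1})^{\zeta_l}$ at level $l$. The derivative of $\log\mathcal N(e^\psi)$ in a parameter is the $\mathbb Q$-mean of the derivative of $\psi$. For an event $B$, the ratio $\mathcal N(F1_B)/\mathcal N(F)$ is the iterated norm of $1_B$ under $\mathbb Q$. Hence
$$\mathcal N(F1_B)\ge\mathcal N(F)\,\mathbb Q(B)^{1/\zeta_1}.\tag{1}$$

For a sequence $\phi_1,\dots,\phi_{r+1}$, write $\mathsf D\phi=\sum_{l\le r}(\phi_l-\phi_{l+1})/\zeta_l$. If $a>\sum_l\zeta_lt_l$, Gaussian integration gives
$$\log\mathcal N\big(e^{(Z-\theta)^2/2a}\big)=\frac{\theta^2}{2y_1}-\frac12\mathsf D\log y,\qquad y_l=a-\sum_{j\ge l}\zeta_jt_j.\tag{2}$$

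### C. Cascades and overlaps

Fix $\lambda>\zeta_r$. Let $(W_\iota)_{\iota\in\mathbb N^r}$ be the Ruelle probability cascade with parameters $\zeta_l/\lambda$. Attach an independent copy of the level-$l$ variables to every node of depth $l$. These copies are called *marks*. Let $\psi^\iota$ be the value of $\psi$ along the path to the leaf $\iota$.

**Theorem C, cf. [15, Chs. 2 and 4].** *Suppose $\mathcal N(e^\psi)<\infty$. Then $\lambda^{-1}\log\sum_\iota W_\iota e^{\lambda\psi^\iota}$ has mean $\log\mathcal N(e^\psi)$, and its variance is bounded independently of $\psi$. After reweighting by $e^{\lambda\psi^\iota}$, normalizing and relabeling the tree, the weights have their original law. The marks are then independent of the weights, and are generated down the tree from the tilted law. In particular, two sampled leaves agree to depth $l$ with probability $1-\zeta_l/\lambda$.*

We will use random Gibbs measures $\langle\cdot\rangle$ on pairs $(\iota,v)$, where $v$ lies in a finite subset of the sphere $\|v\|^2=n$. Independent samples are called *replicas*. Their *overlaps* are $R_{12}=\langle v^1,v^2\rangle/n$ and $R'_{12}$, the common depth of the two leaves divided by $r$.

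List the kernels $(\omega R+(1-\omega)R')^j$, for rational $\omega\in[0,1]$ and $j\ge1$, as $K_1,K_2,\dots$, with $K_p$ of degree at most $p$. To *perturb* a Gibbs measure, add to its exponent a Gaussian process with covariance $n^{3/4}\sum_p4^{-p}\upsilon_p^2K_p$. The $\upsilon_p$ are IID uniform on $[1,2]$.

**Theorem D, cf. [15, Chs. 1–3], [16], [17, Sec. 5].** *Suppose the perturbed log-partition function has variance $O(n)$, uniformly over fixed $\upsilon_p\in[0,3]$.*

1. *The perturbation changes its mean by $o(n)$. The error in each Ghirlanda–Guerra identity for the kernels $K_p$ tends to zero on average over $\upsilon$.*
2. *Every limit of the overlap array that satisfies these identities is a limit of cascade arrays. In each of these, both overlaps are nonnegative nondecreasing functions of the common depth in one cascade of finite depth.*

We also use the continuity principle of [15, Thm. 1.3]. Suppose a Gibbs measure is reweighted by a function of fresh marks and of finitely many fresh Gaussian fields with bounded covariances. Then the expected log-normalizer and the reweighted replica averages depend continuously on the joint law of the covariance and overlap arrays. This follows by truncation and polynomial approximation. Truncation is valid here because our exponents are linear or negative quadratic in the fields.

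## III. Large Deviation Theorem: Behavior of One Matrix

Consider a scheme with $\sum_l\zeta_lt_l<1$, together with $\theta\ge0$ and $\nu\in\mathbb R$. Put
$$\mathcal A=\log\mathcal N\big(e^{Z^2/2}\big),\qquad\mathcal B=\log\mathcal N\big(e^{\frac12\operatorname{dist}^2(Z,\theta I_X)+\nu(|X|-\kappa)}\big).$$
Then $\mathcal A>0$ and $\mathcal B\ge0$. Taking the supremum over all these choices, define
$$E(\delta,\kappa)=\sup\,\{\delta\mathcal A-\mathcal B\}\in[0,\infty].\tag{3}$$
Let $\kappa_*(\delta)=\inf\{\kappa:E(\delta,\kappa)<\infty\}$.

**Theorem 1.** *Let $\Phi$ be admissible. For each fixed $s$ there is $c>0$ such that the following hold for large $n$.*

*(i) If $s<E(\delta,\kappa)$, then $\Pr\{U_k(\Phi)\ge e^{-sn}\}\le e^{-cn}$.*

*(ii) If $s>E(\delta,\kappa)$ and $\kappa>\kappa_*(\delta)$, then $\Pr\{U_k(\Phi)\le e^{-sn}\}\le e^{-cn}$.*

*Consequently, for every $\kappa\ne\kappa_*(\delta)$,*
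$$-\frac1n\log U_k(\Phi)\longrightarrow E(\delta,\kappa)\quad\text{almost surely.}$$

The value $E=\infty$ means that eventually no pattern fails. Because (3) is a supremum of affine functions of $\delta$, it can be solved for the number of measurements.

**Corollary 1.** *Fix $s>0$, and let*
$$\delta^*=\inf\frac{s+\mathcal B}{\mathcal A}.\tag{4}$$
*If $\delta<\delta^*$, then almost surely $U_k(\Phi)>e^{-sn}$ for large $n$.*

*If $\delta>\delta^*$, then almost surely, for large $n$, all but a fraction $e^{-sn}$ of the weight-$k$ patterns have the following property. Let $\alpha$ have signs $x$ on $S$, and let $\|y-\Phi\alpha\|\le\epsilon$. Then every minimizer $\alpha^*$ of $\|\tilde\alpha\|_1$ subject to $\|y-\Phi\tilde\alpha\|\le\epsilon$ satisfies*
$$n^{-1/2}\|\alpha^*-\alpha\|_1\le\|\alpha^*-\alpha\|\le C\big(n^{-1/2}\|\alpha_{S^c}\|_1+\epsilon\big).$$

The proofs rest on one lemma and three propositions. Say that $x$ *nearly fails* if some $v$ satisfies
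$$\|v\|=\sqrt n,\qquad\|\Phi v\|\le\eta\sqrt n,\qquad f_x(v)\le\eta n.$$
Say that $x$ *strongly fails* if some $v\in\ker\Phi$ has $\|v\|\le\sqrt n$ and $f_x(v)\le-\eta n$.

**Lemma 1.** *For every $\gamma>0$ there is $\gamma'\in(0,\gamma)$ such that the following holds for all small $\eta$, large $n$, regular $\Phi$ and $k\le(1-\gamma)n$. The strongly failing fraction at weight $k+\gamma'n$ is at least $e^{-\gamma n}$ times the nearly failing fraction at weight $k$.*

*Proof.* Project a witness of near failure onto $\ker\Phi$. The result $v'$ has $f_x(v')\le(C_0+1)\eta n$ and $\|v'\|_1\ge n/(2C_0)$.

Resetting $x_j$ to the sign opposite to $v'_j$ lowers $f_x(v')$ by a nonnegative amount. These amounts sum to $f_x(v')+\|v'\|_1$. Reset the best $\gamma'n$ coordinates, and then further zero coordinates until the weight is $k+\gamma'n$. The new value of $f$ is at most
$$(C_0+1)\eta n-\gamma'n/(2C_0)\le-\eta n .$$
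At most $2\gamma'n$ coordinates have changed. So the multiplicity of this map, and the ratio of the two pattern counts, are both $e^{O(\gamma'\log(1/\gamma'))n}$. Take $\gamma'$ small. ∎

**Proposition 1.** *Let $\Phi,\Phi'$ be admissible, possibly with different entry laws. For every small $\gamma>0$ there is $c>0$ such that, for large $n$ and $s\le2$,*
$$\Pr\{U_k(\Phi)\ge e^{-sn}\}\ge e^{-cn}\ \Longrightarrow\ \Pr\{U_{k+\gamma n}(\Phi')\ge e^{-(s+\gamma)n}\}\ge1-e^{-cn}.$$

**Proposition 2.** *If $s<E(\delta,\kappa)$, then $\Pr\{U_k(G)\ge e^{-sn}\}\to0$.*

**Proposition 3.** *If $E=E(\delta,\kappa)$ is finite, then $\Pr\{U_{k+\gamma n}(G)\ge e^{-(E+\gamma)n}\}\to1$ for every small $\gamma>0$.*

These are proved in Appendices A–C.

*Proof of Theorem 1.* Substitute $e^{\nu'}=\kappa e^\nu/(2(1-\kappa))$ in (3). This writes $E(\delta,\kappa)-H(\kappa)$ as a supremum of affine functions of $(\delta,\kappa)$. So $E-H$ is convex and lower semicontinuous. For $\kappa>\delta$ every pattern fails, and Proposition 2 gives $E=0$. Hence $E$ is finite and continuous in $\kappa$ on $(\kappa_*,1)$.

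For (i) we may assume $s\le2$, since a positive $U_k$ exceeds $e^{-2n}$. Choose $\gamma$ with $s+\gamma<E(\delta,\kappa+\gamma)$. If (i) failed, Proposition 1 with $\Phi'=G$ would contradict Proposition 2.

For (ii), choose $\gamma$ with $E(\delta,\kappa-2\gamma)+2\gamma<s$. Apply Proposition 3 at weight $k-2\gamma n$, and then Proposition 1 from $G$ to $\Phi$. The Borel–Cantelli lemma gives the almost sure limit. ∎

*Proof of Corollary 1.* Suppose $\delta<\delta'<\delta^*$. Then $E(\delta',\kappa)\le s$, while (3) gives $E(0,\cdot)=0$. By convexity, $E(\delta,\kappa)<s$, and $E(\delta,\kappa')<\infty$ for some $\kappa'<\kappa$. So Theorem 1(ii) applies.

Suppose $\delta>\delta^*$, so that $E>s$. By Lemma 1, lower semicontinuity and Theorem 1(i), at most a fraction $e^{-sn}$ of the patterns nearly fail, for some fixed $\eta$. Every other pattern satisfies
$$\eta\|v\|\le\max\{\|\Phi v\|,\ f_x(v)/\sqrt n\}\quad\text{for all }v.$$
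The error $v=\alpha^*-\alpha$ has $\|\Phi v\|\le2\epsilon$ and $f_x(v)\le2\|\alpha_{S^c}\|_1$. ∎

## IV. One Matrix and the Ensemble Average

Define $\tau,b>0$ by
$$\frac{2\varphi(\tau)}{\tau(1-2Q(\tau))}=\frac\delta{1-\delta},\qquad\frac{bQ(b)}{\varphi(b)}=1-\rho.\tag{5}$$
The weak threshold $\rho_W(\delta)$ is the value of $\rho$ at which $b=\tau$. In this section $\rho<\rho_W$, so $b>\tau$. Put $\xi=\tau^2/b^2$ and $t=1-\xi$. The standard Mills ratio bounds give
$$(b^2+3)^{-1}\le\rho\le(b^2+1)^{-1}.\tag{6}$$

In (3), take one level with variance $t$, take $\theta=\tau\sqrt t$, and optimize $\nu$. The resulting value is
$$\begin{aligned}E_{\rm av}&=-\tfrac\delta2\log(1-t)-\kappa\log\mathbb Ee^{t(g-\tau)^2/2}-(1-\kappa)\log\mathbb Ee^{t(|g|-\tau)_+^2/2}\\&=(\delta-\kappa)\log\frac b\tau-\frac\kappa2(b^2-\tau^2)-(1-\kappa)\log\frac{(1-\kappa)(1-2Q(\tau))}{1-\delta}.\end{aligned}\tag{7}$$
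Thus $E\ge E_{\rm av}$. Theorem B and Proposition 4 below show that $\mathbb EU_k(G)=e^{-nE_{\rm av}+o(n)}$, so this is the ensemble exponent of [3]–[6]. Let $\mathrm I(X;Z)$ be the mutual information under the tilted law of this one-level choice.

**Theorem 2.**

*(i) For every $\delta$ there is $\rho_0<\rho_W(\delta)$ such that $E=E_{\rm av}$ for $\rho_0<\rho<\rho_W(\delta)$.*

*(ii) For every $\epsilon>0$ there is $\delta_0>0$ such that $E=E_{\rm av}$ whenever $\delta<\delta_0$ and $e^{-1}+\epsilon\le\rho/\rho_W(\delta)<1$.*

*(iii) If $E_{\rm av}>\mathrm I(X;Z)$, then $E>E_{\rm av}$.*

The strong threshold of Donoho and Tanner is the point at which $E_{\rm av}=H(\kappa)$. As $\delta\to0$ it is $(e^{-1}+o(1))\rho_W$ [4], so the range in (ii) is asymptotically optimal. Since $\mathrm I(X;Z)<H(\kappa)$, part (iii) applies near that threshold for every $\delta$.

### A. Counting argument using certificates of failure

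Take $m=\lfloor\delta n\rfloor$ and $k=\lfloor\kappa n\rfloor$, and let $L$ be the row space of $G$. Call $v$ *typical* for $x$ if it has $m+1$ nonzero entries, if $|v_j|\ge\tau$ for at least $k/3$ indices in $S$, and if
$$\|v\|^2\le2m,\qquad\|v+bx\|^2\le4k,\qquad\sum_{v_j\ne0}e^{(v_j+bx_j)^2/4}\le2m.\tag{8}$$
Let $p_v(x')$ be the probability that $x'$ fails when the row space is a uniformly random $(m-1)$-dimensional subspace of $v^\perp$.

**Proposition 4.** *There are functions $0\le\phi_x(L)\le1\{x\text{ fails}\}$, with a common mean $\mu\ge e^{-nE_{\rm av}-o(n)}$, that have two properties. First, $\phi_x>0$ implies*
$$\|P_Lx\|^2\le\delta k\big(\rho\tau^2/(1-\delta)+5/b^2\big).\tag{9}$$
*Second, for every set $\mathcal X$ of weight-$k$ patterns,*
$$\sum_{x'\in\mathcal X}\mathbb E\phi_x\phi_{x'}\le2n^3\mu\sup_{v\text{ typical for }x}\ \sum_{x'\in\mathcal X}p_v(x').\tag{10}$$

*Proof.* Choose a set $T\subset S^c$ of size $m+1-k$, signs $\sigma$ on $S\cup T$ that extend $x$, and a number $s\ge1$. Let $\mathcal W_s$ be the $(n-m)$-dimensional space of vectors whose restriction to $S\cup T$ is a multiple of $(\sigma_S,s\sigma_T)$.

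A *certificate* is a pair $w\in L\cap\mathcal W_s$ and $v\in L^\perp\cap\mathcal W_s^\perp$ such that

- $w_S=\tau'\sigma_S$ for some $\tau'>0$, and $|w_j|<s\tau'$ outside $S\cup T$;
- $\sigma_jv_j>0$ on $T$.

A certificate implies failure, because $f_x(v)=(1-s)\|v_T\|_1\le0$.

For almost every $L$ there is at most one certificate up to scaling. To see this, scale two certificates to have $\tau'=1$. Then
$$0=\langle v,w'-w\rangle\le(s'-s)\|v_T\|_1 .$$
By symmetry $s=s'$. Equality then forces $T=T'$ and $\sigma=\sigma'$, and these determine $w$ and $v$ for generic $L$.

Write $L=\mathbb Rw\oplus M$ with $M\subset\{w,v\}^\perp$, and let $M'$ be the orthogonal complement of $M$ in that space. Let $\hat w,\hat v$ be the normalized vectors. The tangent space of the Grassmannian at $L$ is
$$\operatorname{Hom}(w,v)\oplus\operatorname{Hom}(w,M')\oplus\operatorname{Hom}(M,v)\oplus\operatorname{Hom}(M,M').$$
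In this decomposition, the differential of $(s,\hat w,\hat v,M)\mapsto L$ is block triangular. Its four diagonal blocks have absolute determinants
$$\frac{\tau'\|v_T\|_1}{\|w\|\|v\|},\qquad[M],\qquad[M],\qquad1.$$
Here $[M]$ is the absolute determinant of the projection from $\mathcal W_s^\perp\cap v^\perp$ to $M$. The projection between the two orthogonal complements has the same absolute determinant.

Put $\omega(M)=[M]^2/\mathbb E[M]^2$, where $\mathbb E[M]^2=\binom{n-2}{m-1}^{-1}$. The area formula and the volume formula for Grassmannians show that certificates have intensity
$$2\tau'\|v_T\|_1\,\omega(M)\,ds\,dw\,dv\,dM .\tag{11}$$
Here $dw$ and $dv$ are the standard Gaussian measures on $\mathcal W_s$ and $\mathcal W_s^\perp$, and $dM$ is uniform. By uniqueness, any restriction of (11), summed over $T$ and $\sigma$, induces a density on $L$ that is at most $1\{x\text{ fails}\}$.

Restrict to $s\le1+1/n$ and $\tau\le\tau'\le\tau+1/n$. The Gaussian mass of the allowed $w$ is
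$$e^{-m\tau^2/2+o(n)}(1-2Q(\tau))^{n-m},$$
and the free coordinates of $w$ are IID truncated normals.

For $\|v\|^2\le2m$, the constraint $v\perp w$ gives $\langle\sigma,v\rangle=O(1)$. The density of $v$ is therefore $e^{mb^2/2+O(1)}\prod_j\varphi(\sigma_jv_j+b)$. Remove the factor $e^{mb^2/2}Q(b)^{m-k}$. Then the variables $\sigma_jv_j+b$ are independent normals, conditioned to exceed $b$ on $T$, and subject to one linear constraint. By (5), the constraint holds in the mean up to $O(1)$. It can be imposed at polynomial cost by shifting the coordinates on $S$ by $O(n^{-1/2})$.

The law of large numbers and (5) now give, up to $o(n)$,
$$\|w\|^2=n-m,\qquad\|v\|^2=m,\qquad\|v+bx\|^2=m(1-\rho b^2).$$
By (6) the last quantity is at most $3k$. The other conditions for typicality also follow from the law of large numbers. Restrict to such pairs. Summing over the $2^{m+1-k}\binom{n-k}{m+1-k}$ choices of $(T,\sigma)$, and using (5), gives total mass $e^{-nE_{\rm av}+o(n)}$.

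Next, $[M]^2$ times an independent Wishart determinant is the squared determinant of a square Gaussian matrix. Hence $\mathbb E\omega^2\le m(m+1)/2$. So restricting to $\omega\le n^3$ loses a fraction $o(1)$ of the mass. By concentration of random projections, so does restricting to
$$\|P_Mx\|^2\le(\delta+o(1))\|x+v/b\|^2 .$$
Let $\phi_x$ be the resulting density. Then (9) follows from $\|P_Lx\|^2=\langle\hat w,x\rangle^2+\|P_Mx\|^2$.

Finally, for uniform $M$, the space $\mathbb Rw\oplus M$ has the law of the span of $w$ and a uniform $(m-1)$-dimensional subspace of $v^\perp$. Dropping $w$ can only create failures. This proves (10). ∎

Let $\bar\phi$ be the average of $\phi_x$ over weight-$k$ patterns. To prove $E=E_{\rm av}$, it suffices to show
$$\mathbb E\bar\phi^2\le e^{o(n)}\mu^2.\tag{12}$$
Indeed, the Paley–Zygmund inequality then gives $\Pr\{U_k(G)\ge\mu/2\}\ge e^{-o(n)}$. Theorem 1(i) forces $E\le E_{\rm av}$.

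**Proposition 5.** *Let $t\le2/3$. There is $c_0\in(0,1]$, depending only on $\tau$ and absolute when $\tau\ge5$, with the following property. Fix $c_1>0$ and put $c_2=c_0c_1$. Suppose that $v$ is typical, that $|v_j|\ge\tau$ at $c_1k$ or more indices with $x'_j=0$, and that $|\langle x',v\rangle|\le c_2k\tau/2$. Then*
$$p_v(x')\le\exp\Big(-nE_{\rm av}+o(n)+\frac{t\langle x',v\rangle^2}{4c_2k}\Big).\tag{13}$$

*Proof.* The hypotheses give $f_{x'}(\pm v)>0$. We may therefore apply Theorem B inside $v^\perp$, to the projection of the cone $\{f_{x'}\le0\}$. The polar of that projection contains $\tau I_{x'}\cap v^\perp$. By Lagrange duality,
$$\operatorname{dist}^2(g,\tau I_{x'}\cap v^\perp)=\sup_y\sum_j\ \min_{w_j\in\tau I_{x'_j}}\big\{(g_j-w_j)^2-2yv_jw_j\big\}.$$
The sum is $O(n)$-Lipschitz in $y$. After exponentiating, we can replace the supremum by an integral at the cost of a factor $O(n)$. With (7), this gives
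$$p_v(x')\le e^{-nE_{\rm av}+o(n)}\int\exp\Big(-t\tau y\langle x',v\rangle-t\sum_{x'_j=0}h(yv_j)\Big)dy.\tag{14}$$
Here $h$ is even, $h(0)=0$, and $h'(y)=\mathbb E\operatorname{clip}(z)$. The clipping is to $[-\tau,\tau]$, and $z$ has density proportional to
$$e^{-V(z)+(1-t)yz},\qquad V(z)=\tfrac12z^2-\tfrac t2(|z|-\tau)_+^2 .$$

We have $1/3\le V''\le1$. Since $z-V'(z)$ is nondecreasing,
$$\frac{h''(y)}{1-t}=\operatorname{Cov}(z,\operatorname{clip}z)\ge\operatorname{Cov}(V'(z),\operatorname{clip}z)=\Pr\{|z|<\tau\}.$$
Also $\operatorname{Var}z\le3$ and $|\mathbb Ez|\le3|y|$. So for $|y|\le\tau/6$, the last probability is at least $1/2$ when $\tau\ge5$. For any other fixed $\tau$ it is bounded below by compactness. It follows that $h(y)\ge c_0\min(y^2,\tau|y|)$.

The sum in (14) is thus at least $c_2k\tau^2\min(y^2,|y|)$. Integrating gives (13). ∎

### B. Rate analysis near the weak threshold

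*Proof of Theorem 2(i).* As $\rho\uparrow\rho_W$, both $t$ and $E_{\rm av}$ tend to zero. Take $c_1=(1-\delta)/6$, and let $x'$ be uniformly random.

By Hoeffding's inequalities, the hypotheses of Proposition 5 fail with probability at most $e^{-cn}$, with $c$ independent of small $t$. This is below $e^{-nE_{\rm av}}$ when $t$ is small.

The variable $\langle x',v\rangle$ is sub-Gaussian with variance proxy $\|v\|^2\le2m$. So for small $t$, the factor $\exp(t\langle x',v\rangle^2/(4c_2k))$ has mean at most 2. Now (10) gives (12). ∎

### C. Rate analysis for high undersampling

Put $J(\xi)=\xi-1-\log\xi$ for $\xi\le1$, and $J(\xi)=0$ otherwise. Let $o_\delta(1)$ denote a quantity that vanishes as $\delta\to0$, uniformly in the range of Theorem 2(ii). From (5) and (6),
$$\tau^2\sim2\log(1/\delta),\qquad2Q(\tau)\sim\delta,\qquad\xi\sim\rho\tau^2\sim\rho/\rho_W\sim2\rho\log(1/\kappa).$$
Substituting in (7) gives
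$$E_{\rm av}=\tfrac\delta2\big(J(\xi)+o_\delta(1)\big).\tag{15}$$

*Proof of Theorem 2(ii).* Write $|S\cap S'|=qk$. We split the pairs $(x,x')$ at a small absolute constant $q_0$.

*Pairs with $q\le q_0$.* For small $\delta$ we have $t\le2/3$ and $b\le\sqrt3\,\tau$. By (8),
$$|\langle x',v\rangle|\le q_0kb+2k\le3q_0k\tau .$$
So Proposition 5 applies with $c_1=1/6$, once $q_0$ is small.

Put $y_0=3q_0\tau/(2c_2)$, and take $q_0$ so small that $y_0b+2y_0^2\le\tau^2/4$. For uniformly random $x'$ and $0\le y\le y_0$, Maclaurin's inequality and (8) give
$$\log\mathbb Ee^{y\langle x',v\rangle}\le\frac kn\sum_j(\cosh yv_j-1)\le Cky^2\delta\tau^2e^{\tau^2/4}\le c_2ky^2 .$$
Here $C$ is absolute, and the last step uses $\delta\le e^{-\tau^2/2}$. Hence
$$\Pr\{|\langle x',v\rangle|\ge z\}\le2e^{-z^2/(4c_2k)}\quad\text{for }z\le3q_0k\tau .$$
By (10) and (13), these pairs contribute at most $e^{o(n)}\mu^2$ to (12).

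*Pairs with $q>q_0$.* The norm $\|G\|$ is independent of $L$, and it is at most $1+2\sqrt\delta$ with probability at least $1/2$. So (9) gives
$$\mathbb E\phi_x\phi_{x'}\le2\Pr\{\|g\|^2\le\xi'm,\ \|g'\|^2\le\xi'm\},\qquad\xi'=\xi+o_\delta(1).$$
Here $g,g'$ are standard normal in $\mathbb R^m$, with correlation at most $q$ in absolute value.

For $y\ge0$, the Chernoff bound on this probability is $e^{y\xi'm}[(1+y)^2-y^2q^2]^{-m/2}$. Taylor's theorem, for the power $2/(1+q^2)\in[1,2]$, gives
$$(1+y)^2-y^2q^2\ge\big(1+(1+q^2)y\big)^{2/(1+q^2)} .$$
Choose $(1+q^2)y=(1/\xi'-1)_+$, and use $2/(1+q^2)\ge2-q$. The probability is then at most $\exp(-\frac m2(2-q)J(\xi'))$.

The fraction of patterns $x'$ with this value of $q$ is at most $2^k\kappa^{qk}$. Their contribution to (12) is therefore at most
$$\exp\Big(-\frac m2\big[2J(\xi)+q(\xi-J(\xi))-o_\delta(1)\big]\Big).$$
Now $\xi-J(\xi)=1+\log\xi$ is bounded below by a positive constant depending only on $\epsilon$. By (15), the contribution is at most $e^{-2nE_{\rm av}}$ when $\delta$ is small. Summing over $q$ proves (12). ∎

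In this regime, then, one Gaussian or Bernoulli matrix has failure fraction
$$u=\exp\Big(-\frac m2\big(\xi-1-\log\xi+o_\delta(1)\big)\Big),\qquad\xi\sim\frac{2k\log(n/k)}m .$$

### D. Where the ensemble average is pessimistic

*Proof of Theorem 2(iii).* Keep $\theta$ and $\nu$ as in (7), but use exponents $(\zeta_1,1)$ and variances $(t,0)$. At $\zeta_1=1$ the objective in (3) equals $E_{\rm av}$.

Let $K_0$ be the relative entropy of the law tilted by $e^{Z^2/2}$. Let $K_Z$ and $K_{XZ}$ be the marginal and joint relative entropies for the tilt in $\mathcal B$. The derivative of $\log\|F\|_{L^\zeta}$ at $\zeta=1$ is the relative entropy of the $F$-tilted law. So the objective has derivative $\delta K_0-K_Z$ at $\zeta_1=1$.

Under the first tilt, $\mathbb EZ^2=t/(1-t)$. Under the second, $X$ keeps its law, and (5) gives $\mathbb E\operatorname{dist}^2(Z,\theta I_X)=\delta t/(1-t)$. Hence
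$$E_{\rm av}=K_{XZ}-\delta K_0=K_Z+\mathrm I(X;Z)-\delta K_0 .$$
The derivative is therefore $\mathrm I(X;Z)-E_{\rm av}<0$. Lowering $\zeta_1$ increases the objective. ∎

## V. Conclusion

The fraction of sparse patterns lost by one sampled matrix has a deterministic, universal exponent, given by (3). The corresponding measurement rate is (4). Ensemble averages predict the exponent exactly near the weak threshold, and on nearly the whole relevant range under high undersampling.

It would be useful to have a closed form for the sparsity at which $E$ departs from $E_{\rm av}$, and error terms that are explicit at practical block lengths. Matrices with dependent entries, raised in [1], are not covered here.

## Appendix

### A. Proof of Proposition 1

Put $\varepsilon=\gamma/20$. Apply Lemma 1 with $\varepsilon$ in place of $\gamma$, obtaining $\eta$ and a weight $k'\le k+\gamma n$. For a large integer $K$, let
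$$\mathcal V_x=\{v\in(K^{-1}\mathbb Z)^n:\ \|v\|_\infty\le K,\ \|v\|\le\sqrt n,\ f_x(v)\le-\eta n/2\}.$$
Put $\Lambda(y)=y^2/(1+y^2)$. For $\mathcal J\subset\{1,\dots,n\}$ and $z\in\mathbb R^m$, define
$$F_\beta(\Phi;\mathcal J,z)=\log\mathbb E_x\max_{v\in\mathcal V_x,\ v_{\mathcal J}=0}\exp\Big(-\beta\sum_i\Lambda\big((\Phi v+z)_i\big)\Big).$$
Here $x$ is uniform of weight $k'$, and an empty maximum is zero. Whether $F_\beta$ is finite does not depend on $\Phi$.

*Step 1: concentration and universality.* Changing one row changes $F_\beta$ by at most $\beta$. So $F_\beta$ deviates from its mean by $\varepsilon n$ with probability at most $2e^{-2\varepsilon^2n/\beta^2}$.

Replacing the maximum by an $\ell_\lambda$-norm over $v$ changes $F_\beta$ by at most $n\log(2K^2+1)/\lambda$. The smoothed function has third derivative $O(n^{-3/2})$ in each $a_{ij}$, because $\Lambda$ has bounded derivatives and $\|v\|_\infty\le K$. Lindeberg's argument [23] then changes its mean by $O(\sqrt n)$ when the entry law is changed. Letting $\lambda\to\infty$, the means of $F_\beta$ for two entry laws differ by $o(n)$, uniformly in $\mathcal J$ and $z$.

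*Step 2: from small loss to small residual.* We claim that for each $\eta'>0$ there is $\beta=\beta(\eta')$, independent of $K$, with the following property. Assume that $z=0$ or that $\Phi$ is Gaussian. Outside an event of probability $e^{-cn}$, if $F_\beta\ge-3n$, then a fraction at least $e^{F_\beta-\eta'n}$ of the patterns have some $v\in\mathcal V_x$ with $\|\Phi v\|\le\eta'\sqrt n$.

For a set $\mathcal I$ of $8n/\beta$ rows, let $P$ be the projection onto $\mathbb R^{\mathcal I}+\mathbb Rz$. Let $\mathcal X_{\mathcal I}$ be the set of patterns with some $v_x\in\mathcal V_x$ such that $\|(I-P)\Phi v_x\|^2\le8n/\beta$. Choose $v_x$ as a function of $(I-P)\Phi$.

Under our assumption, $P\Phi$ is independent of $(I-P)\Phi$. So for large $\beta$, sub-Gaussianity gives
$$\Pr\{\|P\Phi v_x\|>\eta'\sqrt n/2\mid(I-P)\Phi\}\le e^{-c\eta'^2n}.$$
Apply Markov's inequality and a union bound over $\mathcal I$. With exponentially high probability, at least half of every $\mathcal X_{\mathcal I}$ satisfies $\|\Phi v_x\|\le\eta'\sqrt n$.

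Patterns whose least loss exceeds $4n/\beta$ contribute at most $e^{-4n}$ to $e^{F_\beta}$. Every other pattern lies in some $\mathcal X_{\mathcal I}$, because $\Lambda(y)\ge\frac12\min(1,y^2)$. For large $\beta$ there are at most $e^{\eta'n/2}$ sets $\mathcal I$. The claim follows.

*Step 3: large coordinates.* Choose
$$\eta_2=\min\{\varepsilon,\eta/(4C_0)\},\quad\beta_2=\beta(\eta_2),\quad\eta_1=\min\{\varepsilon,\sqrt{\varepsilon/\beta_2}\},\quad\beta_1=\beta(\eta_1).$$
Then take $K$ large and $c$ small.

By the hypothesis and Lemma 1, with probability at least $e^{-cn}/2$, the matrix $\Phi$ is regular and a fraction $e^{-(s+\varepsilon)n}$ of the weight-$k'$ patterns strongly fail. Round each witness toward zero to $(K^{-1}\mathbb Z)^n$. Write the result as $v+v^\circ$, where $v^\circ$ consists of the entries larger than $K$ in magnitude.

The support $\mathcal J$ of $v^\circ$ has at most $n/K^2$ elements. Hence $v\in\mathcal V_x$, and $\|\Phi v+\Phi v^\circ\|\le C_0\sqrt n/K$. The number of possible $v^\circ$ is $e^{\varepsilon_Kn}$, where $\varepsilon_K\to0$ as $K\to\infty$. So for some fixed $v^\circ$,
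$$\Pr\{F_{\beta_1}(\Phi;\mathcal J,\Phi v^\circ)\ge-(s+3\varepsilon)n\}\ge\tfrac12e^{-(c+\varepsilon_K)n}.$$
The vector $\Phi v^\circ$ is independent of the columns outside $\mathcal J$. The same inequality therefore holds with some deterministic $z$ in its place.

*Step 4: transfer.* By Step 1, $F_{\beta_1}(G;\mathcal J,z)\ge-(s+6\varepsilon)n$ with high probability. Step 2 then gives $F_{\beta_2}(G;\emptyset,0)\ge-(s+8\varepsilon)n$ with high probability.

Now apply Steps 1 and 2 to $\Phi'$. With exponentially high probability, a fraction $e^{-(s+12\varepsilon)n}$ of the patterns have some $v\in\mathcal V_x$ with $\|\Phi'v\|\le\eta_2\sqrt n$. If $\Phi'$ is regular, projecting $v$ onto its null space leaves $f_x<0$. So these patterns fail. Monotonicity in $k$ completes the proof. ∎

### B. Proof of Proposition 2

Both remaining proofs use the quantity
$$Y=\log\mathbb E_x\Big(\sum_{v\in\mathcal V_x}e^{-\lambda\beta\|Gv\|^2/2}\Big)^{1/\lambda},\tag{16}$$
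for suitable finite subsets $\mathcal V_x$ of the sphere $\|v\|^2=n$. By Theorem C, $\lambda\,\mathbb EY$ is the mean log-partition function of a Gibbs measure on pairs $(\iota,v)$. In it, the pattern $x$ is a mark at the cascade level with parameter $1/\lambda$.

The Gaussian Poincaré inequality gives $\operatorname{Var}Y=O(n)$. The perturbation is a sum of independent processes attached to the nodes of the tree, so Theorem C applies to it as well. Together with the Poincaré inequality for $G$ and for the process at the root, this verifies the hypothesis of Theorem D for every Gibbs measure below.

We describe a cascade array by a *profile*. This consists of exponents $\zeta_1<\dots<\zeta_r=\lambda$ and increments $d_l\ge0$ that sum to 1. Replicas with common depth $l$ have overlap $d_1+\dots+d_l$, and the last level is private to each replica. Put
$$\ell_l=\beta^{-1}+\sum_{j\ge l}\zeta_jd_j,\qquad\text{so that }\mathsf D\ell=1.$$
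A fresh row of $G$ supplies a Gaussian field $g$ with covariance $R$. On a profile, adding that row changes $\lambda^{-1}$ times the mean log-partition function by
$$\log\mathcal N(e^{-\beta g^2/2})=-\tfrac12\mathsf D\log\ell .\tag{17}$$

**Lemma 2.** *The function $\mathsf D\log\ell$ is convex on the positive nonincreasing sequences with $\mathsf D\ell=1$.*

*Proof.* We can write $\zeta_1\mathsf D\phi=\phi_1-\sum_{l\ge2}\omega_l\phi_l$, where the $\omega_l$ are positive and sum to 1. A direction $\dot\ell$ with $\mathsf D\dot\ell=0$ has $\dot\ell_1=\sum_l\omega_l\dot\ell_l$. The second derivative in that direction is
$$\zeta_1^{-1}\Big(\sum_{l\ge2}\omega_l\dot\ell_l^2/\ell_l^2-\dot\ell_1^2/\ell_1^2\Big).$$
This is nonnegative by Jensen's inequality, since $\ell_l\le\ell_1$. ∎

Fix a scheme, $\theta$ and $\nu$ with $\delta\mathcal A-\mathcal B>s$. Put
$$y_l=1-\sum_{j\ge l}\zeta_jt_j,\qquad a=\delta\,\mathsf D(1/y)>0.$$
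In (16), let $x$ be uniform of weight $k$. Let $\mathcal V_x$ be an $\epsilon\sqrt n$-net of $\{\|v\|^2=n,\ f_x(v)\le0\}$ with at most $(3/\epsilon)^n$ points. Then
$$\log U_k(G)\le Y+\tfrac12\beta\epsilon^2\|G\|^2n.\tag{18}$$

Take $\lambda$ larger than all the exponents of the scheme. Let $Z^\iota\in\mathbb R^n$ have independent coordinates, each generated by the scheme along the path to $\iota$. For $0\le i\le m$, define
$$\Psi_i=\frac1\lambda\mathbb E\log\sum_\iota W_\iota\sum_{v\in\mathcal V_{x^\iota}}\exp\lambda\Big(-\frac\beta2\sum_{j\le i}(Gv)_j^2+\sqrt{a(1-i/m)}\,\langle Z^\iota,v\rangle\Big),$$
with the perturbation included. Then $\Psi_m=\mathbb EY+o(n)$.

For $v\in\mathcal V_x$ and $w\in\theta I_x$ we have $\langle w,v\rangle\le0$. Hence
$$\sqrt a\,\langle Z,v\rangle\le\tfrac12an+\tfrac12\operatorname{dist}^2(Z,\theta I_x).$$
The uniform law of $x$ is at most $e^{o(n)}e^{\nu\sum_j(|x_j|-\kappa)}$ times the IID law. By Theorem C and multiplicativity,
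$$\Psi_0\le n\big(a/2+\mathcal B+\lambda^{-1}\log(3/\epsilon)\big)+o(n).\tag{19}$$

To bound $\Psi_{i+1}-\Psi_i$, start from the Gibbs measure with $i$ rows and the smaller of the two fields. We obtain $\Psi_{i+1}$ by adding a fresh row. We obtain $\Psi_i$ by adding a fresh field $\sqrt{a/m}\,\langle Z'^\iota,v\rangle$. Both changes are uniformly bounded.

By Theorem D and continuity, it is enough to bound their difference on profiles, up to $o(1)$ uniformly in $i$. By Theorem C, the law of $R'$ is that of the original cascade. We may thus assume that the profile and the scheme have the same exponents, after inserting levels with $t_l=0$ or $d_l=0$. The row then contributes (17). The field contributes
$$\frac{aB}{2\delta},\qquad B=\sum_{l,j}t_ld_j\max(\zeta_l,\zeta_j).$$

The sequence $\ell^*=\delta/(ay)$ is positive and nonincreasing, and $\mathsf D\ell^*=1$. Lemma 2 and (2) give
$$\mathsf D\log\ell\ge\mathsf D\log\ell^*+\mathsf D(\ell/\ell^*)=2\mathcal A+\frac a\delta\mathsf D(y\ell).$$
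Moreover,
$$\mathsf D(y\ell)=\sum_l(y_ld_l-t_l\ell_{l+1})=1-\bar t/\beta-B.$$
The terms in $B$ cancel, and we obtain
$$\Psi_{i+1}-\Psi_i\le-\mathcal A-\frac a{2\delta}(1-\bar t/\beta)+o(1).$$
Summing over $i$ and using (19),
$$\limsup\frac{\mathbb EY}n\le\mathcal B-\delta\mathcal A+\frac{a\bar t}{2\beta}+\frac{\log(3/\epsilon)}\lambda .$$
Choose $\beta$ large, then $\epsilon$ small, then $\lambda$ large. The proposition follows from (18) and $\operatorname{Var}Y=O(n)$. ∎

### C. Proof of Proposition 3

Take $\eta\le\gamma/4$ from Lemma 1, applied with $\gamma/4$. Fix $\beta$ with $\beta\eta^2/2>E+1$. We will then choose $\epsilon$ small, $\lambda$ large, and a block length $N$ large, in this order.

Split the coordinates into blocks of length $N$. In each block, draw $x$ from the IID law conditioned on weight at most $(\kappa+\eta)N$. For that block, choose an $\epsilon\sqrt N$-net of
$$\{v\in\mathbb R^N:\ \|v\|^2=N,\ f_x(v)\le\eta N\}$$
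with at most $(3/\epsilon)^N$ points. In (16), use the product law and the products of these nets.

We may assume that $N$ divides $n$ and that $m=\lfloor\delta n\rfloor$. Leftover coordinates and $o(n)$ rows have no effect at the exponential scale. We will show that
$$\liminf\mathbb EY/n\ge-E-\gamma/4.\tag{20}$$

This suffices. From (16),
$$e^Y\le(3/\epsilon)^{n/\lambda}\big(\Pr\nolimits_x\{x\text{ nearly fails}\}+e^{-\beta\eta^2n/2}\big).$$
The law of $x$ is at most $2^{n/N}$ times the IID law. So with high probability, the nearly failing fraction is at least $e^{-(E+\gamma/2)n}$ at some weight not exceeding $(\kappa+\eta)n$. Lemma 1 and monotonicity then give the proposition.

*Step 1: adding one block.* Represent (16) on a cascade of depth one, and perturb it. Let $\Psi(n)$ be $\lambda^{-1}$ times the mean log-partition function. By telescoping, it is enough to bound $\liminf(\Psi(n+N)-\Psi(n))/N$ from below.

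These increments are bounded. As in [15, Ch. 3], we can therefore fix the perturbation parameters along a subsequence with two properties. The increments converge to at most this lower limit. Also, the Ghirlanda–Guerra identities hold in the limit for the Gibbs measure with two rows deleted. We pass to a further subsequence along which the overlap arrays converge.

Put $P_{12}=\langle Gv^1,Gv^2\rangle/n$. Expanding the energy of the larger system shows that the increment is
$$\frac1\lambda\mathbb E\log\Big\langle\sum_{v'\in\mathcal V_{x'}}\exp\lambda\beta\Big(\langle h,v'\rangle-\frac{\delta N}2+\frac N2P_{11}-\frac12\sum_ig_i^2\Big)\Big\rangle+o(1).\tag{21}$$
The terms arise as follows.

- The block pattern $x'$ is a fresh mark on the leaves.
- The $N$ new columns give independent Gaussian fields $h_j$ with covariance $P$. Their squared contribution to the residual is $\delta N+o(1)$.
- The $\delta N+O(1)$ new rows give independent fields $g_i$ with covariance $R$.
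- The term $P_{11}$ comes from changing the variance of the entries from $1/n$ to $1/(n+N)$.

The covariances of the two perturbations differ by $O(n^{-1/4})$, which contributes $o(1)$.

*Step 2: identifying $P$.* On a profile, tilt a field $g$ with covariance $R$ by $e^{-\beta g^2/2}$. Completing squares level by level shows that $g$ is then the endpoint of a Gaussian martingale. Its increment at level $l$ has variance $d_l/(\beta^2\ell_l\ell_{l+1})$.

By Theorem C, two replicas with overlap $q$ therefore have conditional field covariance $\pi(q)/\beta^2$, where
$$\pi(q)=\int_0^q\frac{dq'}{\ell(q')^2},\qquad\ell(q)=\frac1\beta+\lambda\int_q^1\Pr\{R_{12}\le q'\}\,dq'.$$
The variance for a single replica is $\pi(1)/\beta^2$. Two such fields remain independent given the tree, and the law of the overlap array is unchanged.

Apply this to the two deleted rows, and pass to the limit by continuity. Symmetry among the rows gives
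$$\mathbb E\big\langle(P_{12}-\delta\beta^{-2}\pi(R_{12}))^2\big\rangle=\delta^2\,\mathbb E\Big\langle\prod_{i=1}^2\big(g_i(v^1)g_i(v^2)-\beta^{-2}\pi(R_{12})\big)\Big\rangle+o(1)\longrightarrow0.$$
The terms with a repeated row are $O(1/n)$, because tilting by a decreasing function of $g^2$ cannot increase even moments. In the same way, $P_{11}\to\delta\pi(1)/\beta^2$.

So on a profile, $\beta h$ is the field $Z$ of the scheme with variances $t_l=\delta d_l/(\ell_l\ell_{l+1})$. These satisfy
$$\sum_{j\ge l}\zeta_jt_j=\delta\beta-\delta/\ell_l,\qquad\bar t\le\delta\beta^2.\tag{22}$$
Two replicas share the mark $x'$ with probability $1-1/\lambda$. By Theorem D, this mark sits at the level with exponent 1.

Drop the nonnegative term $P_{11}$, and bound the sum over $v'$ by its largest term. On a profile, (21) divided by $N$ is then at least
$$\frac1N\log\mathcal N\Big(\max_{v'\in\mathcal V_{x'}}e^{\langle Z,v'\rangle}\Big)-\frac{\delta\beta}2-\frac\delta2\mathsf D\log\ell-O(1/N).\tag{23}$$

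By Gaussian interpolation, the limit of (21) divided by $N$ is Lipschitz in the quantile function of $R$, in the $L^1$ norm. The constant depends only on $\beta$ and $\lambda$. Quantile functions with values in $[0,1]$ form a compact set. Up to an arbitrarily small error, we may therefore take the profile from a finite list chosen before $N$.

*Step 3: reduction to one coordinate.* Fix a profile from this list. For $a>\sum_l\zeta_lt_l$, $\theta\ge0$ and $\nu\in\mathbb R$, put$$\psi=\frac a2+\frac{\operatorname{dist}^2(Z,\theta I_X)}{2a}+\nu(|X|-\kappa).$$

The function $\log\mathcal N(e^\psi)$ attains its minimum. Indeed, it is at least $a/2+\kappa\theta^2/(2a)$. Restricting $X$ to a single value shows that it diverges as $|\nu|\to\infty$. By (2), it also diverges as $a\downarrow\sum_l\zeta_lt_l$.

Compare the minimum with the value at $(a,\theta,\nu)=(\delta\beta+1,0,0)$, using (22). This shows that the minimizing $a$ and $\theta$ are bounded by a constant $C_\beta$, independent of $\epsilon$, $\lambda$ and the profile.

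At the minimum, let $V=(Z-\Pi_{\theta I_X}Z)/a$, where $\Pi$ denotes projection. Then
$$\psi=ZV-\tfrac a2(V^2-1)-\theta f_X(V)+\nu(|X|-\kappa).$$
Under the tilted law $\mathbb Q$, the first-order conditions read
$$\mathbb EV^2=1,\qquad\mathbb E|X|=\kappa,\qquad\mathbb Ef_X(V)\le0,\qquad\theta\,\mathbb Ef_X(V)=0.$$
Also $\mathbb EZ^2\le(a+\theta)^2$.

Take $N$ independent copies under $\mathbb Q$, and rescale $(V_j)$ to norm $\sqrt N$. By the law of large numbers, with probability tending to one, the pattern has an allowed weight and the rescaled vector has $f\le\eta N$. Its nearest net point $v'$ then satisfies
$$\langle Z,v'\rangle\ge\sum_j\psi_j-(2C_\beta\epsilon+o(1))N .$$
By (1), the first term of (23) is at least $\log\mathcal N(e^\psi)-2C_\beta\epsilon-o(1)$ as $N\to\infty$.

*Step 4: comparison with (3).* Apply (3) to the scheme with variances $t_l/a$. This gives
$$\log\mathcal N(e^\psi)\ge-E+\Gamma(a),\qquad\Gamma(a)=\frac a2+\delta\log\mathcal N(e^{Z^2/2a}).$$
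The function $\Gamma$ is convex, because $Z^2/2a$ is convex in $a$. By (2) and (22),
$$\Gamma(a)=\frac a2-\frac\delta2\mathsf D\log(a-\delta\beta+\delta/\ell).$$
Thus $\Gamma'(\delta\beta)=\frac12(1-\mathsf D\ell)=0$, and
$$\Gamma(a)\ge\Gamma(\delta\beta)=\frac{\delta\beta}2+\frac\delta2\mathsf D\log\ell .$$
These two terms cancel the corresponding terms in (23). What remains is $-E$, up to errors that our choices of $\epsilon$, the finite list and $N$ make smaller than $\gamma/4$. This proves (20). ∎
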